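# Concentration of Measure Does Not Imply Computational Concentration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a concentrated metric probability space, almost every input is close to any error set of noticeable measure. For product and Gaussian measures, a nearby error can also be found with polynomially many membership queries. Mahloujifar and Mahmoody asked which other concentrated spaces, such as normal Lévy families, have this property. We show that it can fail. There is a translation-invariant metric on $\{0,1\}^n$ for which the uniform measure has Gaussian concentration, while an adaptive adversary with $n^k$ queries must move $n^{\Omega(1/\log k)}$ times farther than a white-box adversary. We also determine the largest possible loss in terms of the number $D$ of allowed perturbations. With $\mathrm{polylog}(D)$ queries it is always $O(\sqrt{\log D})$, and it can be $\Omega(\sqrt{\log D/\log\log D})$. All bounds are unconditional.

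## 1 Introduction

Concentration of measure is one of the standard explanations for adversarial examples. If the input space is concentrated and a classifier errs on 1% of it, then nearly every input has an error nearby. Gilmer et al. (2018) made this observation for spheres, and Mahloujifar, Diochnos and Mahmoody (2019) extended it to all normal Lévy families. The argument does not say how to find the error.

Mahloujifar and Mahmoody (2019) call a space *computationally concentrated* if a nearby point of any large set can be found efficiently with a membership oracle. They proved this for product measures under the Hamming distance. Etesami, Mahloujifar and Mahmoody (2020) obtained the optimal distance in that setting, and Beigi et al. (2025) did the same for Gaussian measure under the Euclidean distance. In each case the black-box adversary matches the concentration bound up to a constant factor. In their concluding section, Mahloujifar and Mahmoody ask which other spaces are computationally concentrated, and they single out Lévy families. We study the basic form of this question:

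*Does concentration of measure alone guarantee that few queries suffice to find a nearby error?*

The closest earlier lower bounds are those of Etesami et al. (2020). They are exponential, but they apply only to algorithms that are non-adaptive or that query only near the input. Garg et al. (2020) use digital signatures to build tasks on which attacks are computationally hard. That hardness concerns running time and rests on a cryptographic assumption. Głuch and Urbanke (2021) give unconditional bounds against adaptive adversaries, but on the sphere their bound is linear in the dimension. We know of no earlier superpolynomial bound for unrestricted adversaries in a concentrated space.

**Our contributions.** The answer to the question is no. We construct a normal Lévy family of diameter at most one, together with error sets of measure about 1%. A white-box adversary reaches the error set from almost every input with a perturbation of size $o(1)$. An adversary with polynomially many queries succeeds on at most 2% of the inputs, for every perturbation budget below one.

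Our lower bound has parallels with the method of Głuch and Urbanke (2021). They take a random spherical cap as the error set, show that a fixed perturbation rarely works, and take a union bound over the outcomes of the adversary. We place a cap in a feature space whose dimension far exceeds the input length. We then take a union bound over the directions that the adversary can learn about.

We complement the lower bound with an adversary that works in every finite concentrated space. If each input has at most $D$ allowed perturbations, the two results show that the worst-case price of black-box access is $\sqrt{\log D}$, up to a factor $O(\sqrt{\log\log D})$.

**Organization of the paper.** Section 2 defines the model and Section 3 states the reduction behind the lower bound. Section 4 constructs the hard space, and Section 5 presents the universal adversary. Sections 6 and 7 discuss the results. The proofs are in the appendix.

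## 2 Concentration and query-bounded adversaries

Throughout, $(X,\rho,\mu)$ is a finite metric space with a probability measure of full support. Logarithms are natural, and $A\lesssim B$ means $A\le CB$ for an absolute constant $C$.

**Definition 1 (Concentration).** The space is *$(\epsilon,\eta)$-concentrated* if any two sets of measure at least $\eta$ are at distance at most $\epsilon$. Its *concentration function* is
$$\alpha(s)=\max_{\mu(A)\ge1/2}\mu\{x:\rho(x,A)>s\}.$$
A sequence of spaces is a *normal Lévy family* if the $i$-th space satisfies $\alpha(s)\le c_1e^{-c_2is^2}$ for fixed $c_1,c_2>0$.

If the space is $(\epsilon,\eta)$-concentrated and $\mu(E)\ge\eta$, then the points farther than $\epsilon$ from $E$ have measure less than $\eta$. This is the white-box guarantee.

**Definition 2 (Query-bounded adversary).** A *$q$-bounded adversary* is a randomized algorithm that receives $x\sim\mu$, asks at most $q$ adaptive membership queries to an unknown set $E\subseteq X$, and outputs $y\in X$. It *succeeds at radius $s$* if $y\in E$ and $\rho(x,y)\le s$.

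We think of $E$ as the error set of a classifier. The adversary knows the space, has unlimited time, and may query points arbitrarily far from $x$. It sees $x$ before it asks any query. Our lower bound therefore also covers adversaries that query first and then commit to a perturbation map, as in Głuch and Urbanke (2021).

**Summary:** We compare the radius at which nearby errors exist with the radius at which $q$ queries find them.

## 3 Few learnable directions lead to robustness

Map every point $x$ to a unit vector $u_x$, draw a standard Gaussian vector $g$, and let the error set be the cap $\{x:\langle g,u_x\rangle>z_0\}$. An adversary must find a nearby $y$ for which $\langle g,u_y-u_x\rangle$ is large.

A union bound over the $2^q$ leaves of its decision tree is too expensive when $q$ is superpolynomial. However, $q$ queries reveal $g$ only on a subspace of dimension at most $q$. The next lemma says that it is enough to count the directions with a large projection on such a subspace. We write $\Pi_U$ for the orthogonal projection on $U$.

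**Lemma 1 (Reduction).** *Let $g$ be a standard Gaussian vector in a finite-dimensional Euclidean space. A deterministic algorithm adaptively chooses $q$ vectors and learns their inner products with $g$. Let $V$ be their span. Let $\mathcal F$ be a finite family of vectors of norm at most $\sigma$. Suppose that for every subspace $U$ of dimension at most $q$, at most $K$ members satisfy $\|\Pi_Uf\|>\tau$, where $K\ge1$. Then*
$$\mathbb E\max_{f\in\mathcal F}|\langle g,\Pi_Vf\rangle|\le\tau\sqrt{2\log(2|\mathcal F|)}+\sigma\sqrt{2\log(2K)}.$$

In our application $K$ is polynomial in $q$, and $\tau$ is much smaller than $\sigma$.

**Summary:** If every low-dimensional subspace sees only a few of the available directions, adaptive queries do little better than trying those directions one at a time.

## 4 Hardness due to low-degree polynomials – a space that resists queries

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for all integers $R\ge2$, $a\ge1$ and $q\ge aR$. For some*
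$$n\le\left(\frac{2\log q}{\log(aR)}\right)^{C\log(aR)}$$
*there are a translation-invariant metric $\rho$ on $\mathbb F_2^n$ with values in $\{0,\dots,R\}$, and a distribution $\mathcal E$ on sets of uniform measure in $[0.009,0.011]$, such that:*

1. *With the uniform measure, the space is $(1,e^{-a})$-concentrated.*
2. *Balls of radius $1$ contain at most $\exp(Ca^2R^2\log q)$ points.*
3. *For $E\sim\mathcal E$, every $q$-bounded adversary succeeds at radius $R-1$ with probability at most $0.02$.*

**Corollary 1.** *There is $c>0$ such that the following hold, with the uniform measure and error sets of measure in $[0.009,0.011]$.*

*(i) For all integers $2\le k\le n^c$ there is a translation-invariant metric on $\{0,1\}^n$ with $\alpha(s)\le2e^{-s^2}$ and a random error set $E$ with the following properties. Always, 99% of the inputs are within distance $1$ of $E$. Every $n^k$-bounded adversary succeeds with probability at most $0.02$ at any radius below $n^{c/\log k}$.*

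*(ii) There is a normal Lévy family of Boolean cubes, with metrics of diameter at most $1$, in which success probability above $0.02$ at any radius below $1$ requires a number of queries superpolynomial in the input length.*

Thus every fixed polynomial budget can lose a polynomial factor in distance. At the other end of the range of $k$, coming within a constant factor of the white-box radius can require $2^{n^{\Omega(1)}}$ queries.

### 4.1 The construction

**Parameters.** We use three large absolute constants, chosen in the order $C_2$, $C_0$, $C_1$. The constants hidden in $\lesssim$ do not depend on $C_0$ or $C_1$. Set
$$j=\lceil\log_2(C_0aR^2)\rceil,\qquad\theta=2^{-j},\qquad b=\lceil C_1\log q\rceil,\qquad\kappa=1/b,\qquad v=2^b,$$
$$d=\left\lceil\frac{C_2a}{\kappa\theta}\right\rceil,\qquad L=20d,\qquad m=\frac{L}{\kappa\theta^5},\qquad N=\lceil e^{4d}\rceil,\qquad\ell=\sum_{i\le j}\binom{5b}{i}.$$
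Here $m$ and $1/\theta$ are bounded by fixed polynomials in $q$ and $b$. Also $\ell\le(5eb/j)^j$, and $j/b\to0$ uniformly as $C_1\to\infty$. For large $C_1$ we therefore have
$$4(q+2)m^4\le v,\qquad16\ell\le\theta v.\tag{1}$$

**Blocks.** Fix a set $\Lambda\subseteq\mathbb F_2^{5b}$ of $v$ *labels* with the two properties below. Appendix B shows that it exists.

- **(L1)** No four distinct labels sum to zero.
- **(L2)** Every nonzero multilinear polynomial of degree at most $j$ is nonzero on at least $\theta v/2$ labels.

Let $H=\mathbb F_2^\ell$, and let $\mathrm{ev}(w)\in H$ list the values at $w$ of the multilinear monomials of degree at most $j$. We identify a polynomial $\chi$ with its coefficient vector, so that $\langle\chi,\mathrm{ev}(w)\rangle=\chi(w)$. Our space is $X=H^m$. It consists of $m$ blocks, and $n=m\ell$.

**The metric.** A *noise vector* $z\in X$ has independent blocks. Each block is

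- *small* with probability $\kappa$, and then equals $\mathrm{ev}(w)$ for a uniformly random label $w$;
- *large* with probability $1/m$, and is then uniform in $H$;
- zero otherwise.

We draw $N$ independent noise vectors and call them *atoms*. We keep the type and label of each block as part of the atom. The distance $\rho(x,y)$ is the least number of atoms with sum $x+y$, truncated at $R$. It equals $R$ if no such sum exists.

**The error set.** Let $\chi$ be a product of $j$ independent uniformly random affine functions on $\mathbb F_2^{5b}$. Let $W$ be the space of real functions of $(i,\chi)$, with the $L^2$ inner product for uniform $i\in[m]$ and random $\chi$. For a standard Gaussian vector $g\in W$ define
$$u_x(i,\chi)=(-1)^{\langle\chi,x_i\rangle},\qquad G(x)=\langle g,u_x\rangle,\qquad E_g=\{x:G(x)>z_0\},$$
where $\mathbb P[\mathcal N(0,1)>z_0]=0.01$. The distribution $\mathcal E$ is the law of $E_g$ conditioned on $\mu(E_g)\in[0.009,0.011]$.

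### 4.2 Why it works

A small move flips a $\theta$-fraction of the features of its block. Different labels flip pairwise independent sets of features, and there are far more labels than queries. This is what makes Lemma 1 applicable. The use of Reed–Muller codes to obtain many slowly varying features on a small space comes from the short code of Barak et al. (2012).

Concentration needs both kinds of moves. Small moves correct a slight bias in many blocks, and large moves correct a strong bias in a few. This is the pattern of two-level concentration (Bobkov and Ledoux, 1997). Finally, keeping only $N$ noise vectors preserves concentration, but it prevents the adversary from optimizing the blocks separately.

**Summary:** Any two large sets are joined by a single atom. Even with $q$ queries, an adversary cannot reliably reach a random cap using fewer than $R$ atoms.

## 5 How to attack any concentrated space – a universal adversary

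**Theorem 2.** *Let $(X,\rho,\mu)$ be $(\epsilon,\eta)$-concentrated with $\eta\le1/6$, and suppose that balls of radius $\epsilon$ have at most $D$ points, where $D\ge3$. Let $2\eta\le\delta\le1/2$. There is an adversary with $O(\delta^{-2}\log^2D\,\log^2(1/\delta))$ queries that, for every $E$ with $\mu(E)\ge\delta$, succeeds with probability at least $0.99-\eta$ at radius*
$$O\big(\epsilon\sqrt{\log D}\,\log(1/\delta)\big).$$

After we delete a set of measure less than $\eta$, concentration becomes vertex expansion. A theorem of Kwok, Lau and Tung (2022) then provides a Markov chain with steps of length at most $\epsilon$ and spectral gap $\Omega(1/\log D)$. Their theorem builds on Louis, Raghavendra and Vempala (2013) and on Olesker-Taylor and Zanetti (2022). Our adversary follows the heat flow of this chain backwards into $E$, in the spirit of Otto and Villani (2000).

**Corollary 2.** *Fix $\eta=e^{-6}$ and $\delta=0.009$. Let $C\log^2D\le q\le D^{1/C}$ for a large absolute constant $C$. Consider all spaces as in Theorem 2. The least factor $F$ such that, in each of them, some $q$-bounded adversary succeeds at radius $F\epsilon$ with probability $0.9$ on every set of measure at least $\delta$ satisfies*
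$$\sqrt{\frac{\log D}{\log q}}\lesssim F\lesssim\sqrt{\log D}.$$

**Summary:** Concentration always yields a black-box attack if the radius may grow by a factor $O(\sqrt{\log D})$. For polylogarithmic query budgets this factor is optimal up to $O(\sqrt{\log\log D})$.

## 6 Discussion

The measure in Theorem 1 is uniform, so sampling and conditioning are easy. The adversary also knows the metric and has unlimited time. The obstacle is purely a lack of information about the error set.

The metric is designed for the purpose and is obtained by a random choice. We do not claim that it is efficiently computable. Whether some concentrated distribution gives a similar separation under the Hamming or Euclidean distance remains open.

Theorem 2 bounds queries and says nothing about running time. It is nearly tight in terms of $D$, but a gap remains in terms of the input length. For a budget of $n^k$ queries with $k\ge3$ fixed, the worst loss lies between $n^{\Omega(1/\log k)}$ and $O(\sqrt n)$.

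## 7 Conclusions and takeaways

Not every normal Lévy family is computationally concentrated. A proof that nearby errors are easy to find must therefore use more than the concentration function, as the known proofs use product structure. Without such structure, concentration guarantees a black-box attack only at a radius about $\sqrt{\log D}$ times larger.

## A Omitted proofs – Reduction

*Proof of Lemma 1.* Apply Gram–Schmidt to the queries. This gives vectors $o_1,\dots,o_q$, where $o_s=0$ if query $s$ adds no new direction. The vector $o_s$ is determined by the earlier answers. Given those answers, $\gamma_s=\langle g,o_s\rangle$ is standard normal whenever $o_s\ne0$. Moreover,
$$\langle g,\Pi_Vf\rangle=\sum_s\gamma_s\langle o_s,f\rangle.$$

Call coefficients $c_s$ *predictable* if $c_s$ is determined by the first $s-1$ answers. If they always satisfy $\sum_sc_s^2\le\beta^2$, then successive conditioning gives $\mathbb E\exp(\lambda\sum_s\gamma_sc_s)\le e^{\lambda^2\beta^2/2}$ for all real $\lambda$. Hence the largest absolute value among $M$ such sums has expectation at most $\beta\sqrt{2\log(2M)}$.

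Say that $f$ *becomes active* at the first $s$ with $\sum_{s'\le s}\langle o_{s'},f\rangle^2>\tau^2$. This event is known before $\gamma_s$ is revealed. Split the sum for $f$ into the terms before activation and the remaining terms.

The first parts are $|\mathcal F|$ sums with predictable coefficients and $\beta=\tau$. For the second parts, number the active members in order of activation, breaking ties in a fixed way. There are at most $K$ of them. For each $k\le K$, take the coefficients of the $k$-th active member from its activation onwards, and zero before. These coefficients are predictable, with $\beta=\sigma$. Adding the two bounds proves the lemma. ∎

## B Omitted proofs – Concentration

**Existence of the labels.** Draw $v$ independent uniform points of $\mathbb F_2^{5b}$. Two of them coincide or four sum to zero with probability at most $2v^4/v^5$. A nonzero polynomial of degree at most $j$ is nonzero on at least a $\theta$-fraction of $\mathbb F_2^{5b}$. By the Chernoff bound and (1), property (L2) fails with probability at most $2^\ell e^{-\theta v/8}<1/2$. So $\Lambda$ exists.

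Let $P$ be the walk on $H$ that adds $\mathrm{ev}(w)$ for a random label $w$. Its eigenvalue at the character $\chi\neq0$ is $1-2\mathbb P_w[\chi(w)=1]\le1-\theta$. Thus $P$ has spectral gap at least $\theta$.

We first treat one block. The next inequality is of the entropic reverse hypercontractive type (see Liu et al., 2017).

**Lemma 2 (One block).** *Let $\nu$ be uniform on $H$, and put $p=1/m$. Let $\omega$ be the law of $(x,x+z)$, where $x\sim\nu$ and $z$ is one block of an independent noise vector. For all probability densities $f,h$ with respect to $\nu$, there is a coupling $\pi$ of $f\nu$ and $h\nu$ with*
$$\mathrm{KL}(\pi\|\omega)\lesssim\frac{\xi}{\kappa\theta}+p,\qquad\text{where }\xi=\mathrm{KL}(f\nu\|\nu)+\mathrm{KL}(h\nu\|\nu).$$

*Proof.* We use that $\kappa,p\le1/4$ and that $\log(1/p)\le1/\kappa$, which follows from (1). Put $\Phi(t)=t\log t-t+1$, so that $\xi=\mathbb E[\Phi(f)+\Phi(h)]$. Let $B$ be the set where $|f-1|>1/4$ or $|h-1|>1/4$. We have $\Phi(t)\gtrsim(t-1)^2$ for $|t-1|\le1/4$, and $\Phi(t)\gtrsim1+t$ otherwise. Therefore
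$$\mathbb E[1+f+h;B]\lesssim\xi,\qquad\mathbb E[(f-1)^2+(h-1)^2;B^c]\lesssim\xi.\tag{2}$$

**Small moves.** Let $\zeta$ be $(h-f)\mathbf 1_{B^c}$ minus its mean. By (2) and $\mathbb E(h-f)=0$, we have $\mathbb E\zeta^2\lesssim\xi$ and $\mathbb E|h-f-\zeta|\lesssim\xi$. Solve $(I-P)\psi=\zeta$. For $x\sim\nu$ and $y\sim P(x,\cdot)$, put $\nabla=\psi(y)-\psi(x)$. Call $(x,y)$ *good* if $x,y\notin B$ and $|\nabla|\le1/4$, and *bad* otherwise. Then
$$\mathbb E\nabla^2=2\,\mathbb E[\psi\zeta]\lesssim\xi/\theta,\qquad\mathbb P[\text{bad}]\lesssim\xi/\theta,\qquad\mathbb E[|\nabla|;\text{bad}]\lesssim\xi/\theta.\tag{3}$$
The three bounds follow from the spectral gap, from Markov's inequality with (2), and from Cauchy–Schwarz, respectively.

Define
$$\pi_1(x,y)=\nu(x)P(x,y)\,(\kappa+\nabla_+)\,\mathbf 1[\text{good}],$$
and let $f_1\nu$ and $h_1\nu$ be its marginals. Both $f_1$ and $h_1$ vanish on $B$ and are at most $1/2$ elsewhere. So $f_1\le f$ and $h_1\le h$. Since $P$ and goodness are symmetric,
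$$h_1(x)-f_1(x)=\sum_yP(x,y)(\psi(x)-\psi(y))\mathbf 1[\text{good}].$$
By (3) and Jensen's inequality,
$$\mathbb E|h_1-f_1-\zeta|\lesssim\xi/\theta,\qquad\mathbb E[(f_1-\kappa)^2+(h_1-\kappa)^2]\lesssim\xi/\theta.\tag{4}$$

**The remaining mass.** Put $f_0=\min(f-f_1,h-h_1)$, and let $\pi_0$ be the measure $f_0\nu$ placed on the diagonal. The leftovers $f_2=f-f_1-f_0$ and $h_2=h-h_1-f_0$ have a common mean
$$\beta=\tfrac12\mathbb E|(h-h_1)-(f-f_1)|\lesssim\xi/\theta.$$
Let $\pi_2=(f_2\nu)\otimes(h_2\nu)/\beta$, or $\pi_2=0$ if $\beta=0$. Then $\pi=\pi_0+\pi_1+\pi_2$ couples $f\nu$ and $h\nu$.

**The cost.** Write $\omega=\omega_0+\omega_1+\omega_2$ according to whether the noise block is of zero, small or large type. By the log-sum inequality, $\mathrm{KL}(\pi\|\omega)\le S_0+S_1+S_2$, where $S_i=\sum\omega_i\Phi(\pi_i/\omega_i)$.

Since $\Phi(t)\le(t-1)^2$, the bounds (3) give
$$S_1\le\mathbb E\nabla^2/\kappa+\mathbb P[\text{bad}]\lesssim\xi/(\kappa\theta).$$

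Next, $S_0=s\,\mathbb E\Phi(f_0/s)$ with $s=1-\kappa-p\ge1/2$. On $B$ we have $f_0/s\le2f$, and so $\Phi(f_0/s)\lesssim1+f+\Phi(f)$. Outside $B$ we use $\Phi(t)\le(t-1)^2$ together with
$$|f_0-s|\le|f-1|+|h-1|+|f_1-\kappa|+|h_1-\kappa|+p.$$
By (2) and (4), $S_0\lesssim\xi/\theta+p$.

Finally,
$$S_2=\mathbb E[f_2\log f_2]+\mathbb E[h_2\log h_2]+\beta\log\frac1{\beta p}-\beta+p.$$
Outside $B$ we have $f_0\ge1/4$, hence $f_2\le1$. On $B$ we have $f_2\log f_2\le f+\Phi(f)$. The same holds for $h_2$, so the first two terms are $\lesssim\xi$. The third term equals $2\beta\log(1/p)+\beta\log(p/\beta)$, which is at most $2\beta/\kappa+p$. Thus $S_2\lesssim\xi/(\kappa\theta)+p$. ∎

**Lemma 3 (Noise joins large sets).** *Let $A,B\subseteq X$ have measure at least $e^{-a}$. For $x\sim\mu$ and an independent noise vector $z$, we have $\mathbb P[x\in A,\ x+z\in B]\ge e^{-d}$.*

*Proof.* We use the sequential coupling of Marton (1986). Let $\mu_A$ and $\mu_B$ be uniform on $A$ and $B$. Given $(x_{<i},y_{<i})$, use Lemma 2 to couple the law of $x_i$ under $\mu_A(\cdot\mid x_{<i})$ with the law of $y_i$ under $\mu_B(\cdot\mid y_{<i})$. The resulting $\pi$ couples $\mu_A$ and $\mu_B$. By the chain rule,
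$$\mathrm{KL}(\pi\|\omega^{\otimes m})\lesssim\frac{\mathrm{KL}(\mu_A\|\mu)+\mathrm{KL}(\mu_B\|\mu)}{\kappa\theta}+mp\le\frac{2a}{\kappa\theta}+1.$$
We choose $C_2$ so that the left side is at most $d$. Since $\pi$ is supported on $A\times B$, the left side is also at least $-\log\omega^{\otimes m}(A\times B)$. ∎

Say that an atom *uses* $(i,w)$ if its $i$-th block is small with label $w$. Property (D1) below is the sparsification argument of Alon and Roichman (1994).

**Lemma 4 (Choice of atoms).** *With positive probability, the atoms satisfy all of the following.*

- **(D1)** *The average of every character of $X$ over the atoms is within $e^{-d}/2$ of its expectation under the noise.*
- **(D2)** *Every atom has at most $L$ large blocks and at most $2\kappa m$ small blocks.*
- **(D3)** *Any two atoms use at most $L$ common pairs.*
- **(D4)** *For every $\Sigma\subseteq[m]\times\Lambda$ with $|\Sigma|\le v/2$, at most $v^2$ atoms use more than $L$ pairs of $\Sigma$.*

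*Proof.* By (1) we have $n\le v^2\le e^d$ and $m\le v/2$. By Hoeffding's inequality, (D1) fails with probability at most $2^{n+1}\exp(-e^{2d}/8)$.

If the probabilities of independent events sum to at most $s$, then at least $L$ of them occur with probability at most $s^L/L!$. Together with the Chernoff bound, this shows that (D2) fails with probability at most $N(1/L!+e^{-\kappa m/3})$. Likewise, (D3) fails with probability at most $N^2(m/v)^L\le N^22^{-L}$.

For a fixed $\Sigma$, an atom uses more than $L$ of its pairs with probability at most $(|\Sigma|/v)^L\le2^{-L}$. Hence (D4) fails with probability at most
$$2^{mv}(N2^{-L})^{v^2}\le(2N2^{-L})^{v^2}.$$
Since $\kappa m\ge L=20d$, $N\le2e^{4d}$ and $d$ is large, the four bounds sum to less than one. ∎

From now on we fix such atoms.

*Proof of Theorem 1, parts 1 and 2.* Consider the operator that adds a random atom and the operator that adds a noise vector. Both are diagonal in the basis of characters. By (D1), they differ by at most $e^{-d}/2$ in operator norm on $L^2(\mu)$. By Lemma 3, for sets $A,B$ of measure at least $e^{-a}$ and a uniformly chosen atom $t$,
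$$\mathbb P[x\in A,\ x+t\in B]\ge e^{-d}/2>0.$$
This proves part 1.

A ball of radius $1$ has at most $N+1$ points. Once $C_0$ and $C_1$ are fixed, $d=O(a^2R^2\log q)$, which proves part 2. Also $\log n=\log m+\log\ell=O(j\log(b/j))$, with $j=\Theta(\log(aR))$ and $b=\Theta(\log q)$. This gives the bound on $n$. ∎

## C Omitted proofs – The lower bound

By (L1), any set of at most four labels is affinely independent. Hence

$$\text{the variables }\chi(w),\ w\in\Lambda,\text{ are 4-wise independent Bernoulli}(\theta).\tag{5}$$

We will use repeatedly that $L/m=\kappa\theta^5$, that $\kappa d\lesssim a/\theta$, and that $R^2\theta\le1$.

For an atom $t$, define $I_t\in W$ by $I_t(i,\chi)=\chi(w)\in\{0,1\}$ if $t$ uses $(i,w)$, and $I_t(i,\chi)=0$ if block $i$ of $t$ is not small. For a set $J$ of atoms, put $I_J=\prod_{t\in J}I_t$.

**Lemma 5 (Few learnable directions).** *Let $k\in\{1,2\}$. Every set $J$ of $k$ atoms satisfies $\|I_J\|^2\le3\kappa\theta^k$. If $U\subseteq W$ has dimension at most $q+2$, then all but at most $v^4$ of these sets satisfy $\|\Pi_UI_J\|\le5\sqrt{\kappa\theta^{k+1}}$.*

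*Proof.* By (D2), (D3) and (5), $\|I_J\|^2\le2\kappa\theta^k+L/m$. This gives the first claim.

For $A\subseteq\Lambda$ with $|A|\in\{1,2\}$, let $\varphi_{i,A}\in W$ equal $\prod_{w\in A}(\chi(w)-\theta)$ on block $i$ and zero elsewhere. By (5) these vectors are pairwise orthogonal, and their norms are at most one. Therefore $\sum\|\Pi_U\varphi_{i,A}\|^2\le q+2$.

Call $(i,A)$ *heavy* if $\|\Pi_U\varphi_{i,A}\|>m^{-2}$. Let $\Sigma$ consist of all $(i,w)$ with $w\in A$ for some heavy $(i,A)$. By (1), $|\Sigma|\le2(q+2)m^4\le v/2$. By (D4), all but at most $v^4$ sets $J$ contain an atom $t$ that uses at most $L$ pairs of $\Sigma$. Fix such $J$ and $t$.

Discard the blocks in which $t$ uses a pair of $\Sigma$, and those in which two atoms of $J$ have the same label. There are at most $2L$ such blocks, so the discarded part of $I_J$ has norm at most $\sqrt{2L/m}$.

At most $2\kappa m$ blocks remain on which $I_J$ is nonzero. On such a block $i$ we have $I_J=\prod_{w\in A}\chi(w)$, where $|A|=k$ and $(i,A)$ is not heavy. By (5), the mean square of $I_J-\varphi_{i,A}$ on this block is $\theta^k-\theta^k(1-\theta)^k\le2\theta^{k+1}$. Hence
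$$\|\Pi_UI_J\|\le\sqrt{2L/m}+m\cdot m^{-2}+\sqrt{4\kappa\theta^{k+1}}\le5\sqrt{\kappa\theta^{k+1}}.\qquad∎$$

**Lemma 6 (Expansion).** *Let $J$ be a set of at most $R$ atoms with sum $y$. Then*
$$u_y-u_0=-2\sum_{t\in J}I_t+4\sum_{J'\subseteq J,\ |J'|=2}I_{J'}+\Delta_J,\qquad\text{where }\|\Delta_J\|^2\lesssim\kappa R^3\theta^3.$$

*Proof.* Call a block *exceptional* if it is large in some atom of $J$, or if two atoms of $J$ have the same label in it. By (D2) and (D3), there are at most $R^2L$ exceptional blocks. On them $|\Delta_J|\lesssim R^2$. So they contribute $\lesssim R^6L/m\le\kappa R^3\theta^3$ to $\|\Delta_J\|^2$.

On the other blocks, $u_y=(-1)^Z$ with $Z=\sum_{t\in J}I_t$. Thus
$$\Delta_J=(-1)^Z-1+2Z-4\binom Z2.$$
This vanishes for $Z\le2$ and is at most $2Z^2$ in absolute value. So $\Delta_J^2\lesssim\binom Z3+\binom Z4$, which is the sum of $I_{J'}$ over all $J'\subseteq J$ of size 3 or 4. By (5) and (D2), each such $J'$ contributes at most $2\kappa\theta^{|J'|}$. The total is $\lesssim\kappa(R^3\theta^3+R^4\theta^4)\lesssim\kappa R^3\theta^3$. ∎

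*Proof of Theorem 1, part 3.*

**The size of the error set.** Each $G(x)$ is standard normal, so $\mathbb E\mu(E_g)=0.01$. By the Hermite expansion, the covariance of $\mathbf 1[x\in E_g]$ and $\mathbf 1[y\in E_g]$ is at most $|\langle u_x,u_y\rangle|$.

For independent uniform $x$ and $y$, the inner product $\langle u_x,u_y\rangle$ is an average of $m$ independent variables in $[-1,1]$. Each has mean $\mathbb P[\chi\equiv0]$. This probability is at most $1/(\theta v)$, by (5) and Chebyshev's inequality applied to $\sum_{w\in\Lambda}\chi(w)$. Hence
$$\operatorname{Var}\mu(E_g)\le m^{-1/2}+1/(\theta v)\le2\theta.$$
For large $C_0$, the event $\mu(E_g)\in[0.009,0.011]$ therefore has probability at least $0.99$.

**The gain of the adversary.** Let $g$ be unconditioned. Fix the input $x$ and the coins of the adversary. We strengthen the adversary by answering a query $x'$ with the number $G(x')$, and we let it also query $x$ and its output $y$. Multiplication by $u_x$ is an isometry of $W$ that maps $u_{x'}$ to $u_{x+x'}$. So we may assume that $x=0$.

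Let $V$ be the span of the at most $q+2$ queried vectors. Then
$$G(y)-G(0)=\langle g,\Pi_V(u_y-u_0)\rangle.$$
For $k\in\{1,2\}$, Lemmas 1 and 5 give
$$\mathbb E\max_{|J|=k}|\langle g,\Pi_VI_J\rangle|\lesssim\sqrt{\kappa\theta^{k+1}d}+\sqrt{\kappa\theta^kb}\lesssim\sqrt{a\theta^k}.$$
There are at most $(N+1)^R$ sets $J$ with $|J|\le R$. Lemma 6 and Lemma 1 with $\tau=\sigma$ give
$$\mathbb E\max_{|J|\le R}|\langle g,\Pi_V\Delta_J\rangle|\lesssim\sqrt{\kappa R^3\theta^3\cdot Rd}\lesssim R^2\theta\sqrt a.$$

If $\rho(0,y)\le R-1$, then $y$ is the sum of a set of fewer than $R$ atoms. Put $\Gamma=(G(y)-G(0))_+\,\mathbf 1[\rho(0,y)\le R-1]$. By Lemma 6 and the last two bounds,
$$\mathbb E\Gamma\lesssim R\sqrt{a\theta}+R^2\theta\sqrt a\lesssim R\sqrt{a\theta}\le C_0^{-1/2}.$$

**Conclusion.** If the adversary succeeds, then $G(0)>z_0-0.001$ or $\Gamma\ge0.001$. For large $C_0$ this has probability at most $0.011+1000\,\mathbb E\Gamma\le0.015$. We average over the input and the coins, and then condition on the size of $E_g$. The success probability under $\mathcal E$ is at most $0.015/0.99<0.02$. ∎

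*Proof of Corollary 1.* Apply Theorem 1 with $R\ge3$ and $a=R^2$. Then $\alpha(s)\le1/2$ for $s<1$, $\alpha(s)\le e^{-R^2}$ for $1\le s<R$, and $\alpha(s)=0$ for $s\ge R$. So $\alpha(s)\le2e^{-s^2}$. Moreover, all but an $e^{-R^2}$-fraction of the inputs are within distance $1$ of the error set.

For (i), take $q=n^k$ and $R=\lceil n^{c/\log k}\rceil\ge3$. Then $c\log n/\log k\le\log R\le2c\log n/\log k$, and $q\ge aR$ for small $c$. The dimension $n_0$ given by Theorem 1 satisfies
$$\log n_0\le6Cc\,\frac{\log n}{\log k}\,\log\frac{k^2}{c}\le\log n$$
for small $c$. Add $n-n_0$ dummy bits, use the metric $\max(\rho(x,y),\mathbf 1[x'\ne y'])$ on pairs $(x,x')$ and $(y,y')$, and let the error set ignore the new bits. Projecting away the dummy bits shows that parts 1 and 3 of Theorem 1 are preserved.

For (ii), let the $i$-th space have $R=\max(3,\lceil\sqrt i\rceil)$ and $q=\lceil R^{3\log R}\rceil$, and divide its metric by $R$. Then $\alpha(s)\le2e^{-is^2}$. The input length is $R^{O(\log\log R)}$, so $q$ is superpolynomial in it. ∎

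## D Omitted proofs – The universal adversary

For a set $A$ of vertices in a graph, let $\partial A$ be the set of vertices outside $A$ that have a neighbor in $A$. We use the following published result.

**Theorem (Kwok, Lau and Tung, 2022, Theorem 1.4).** *Consider a graph of maximum degree at most $D$ and a probability distribution $\pi$ on its vertices. Let $\psi\le1$, and suppose that $\pi(\partial A)\ge\psi\,\pi(A)$ whenever $\pi(A)\le1/2$. Then some $\pi$-reversible Markov chain that holds or moves along edges has spectral gap $\gtrsim\psi^2/\log D$.*

*Proof of Theorem 2.*

**From concentration to a Markov chain.** Join two points if their distance is at most $\epsilon$. Let $B$ be maximal under inclusion among the sets with $\mu(B)\le2/3$ and $\mu(\partial B)\le\mu(B)/10$. The complement of $B\cup\partial B$ has measure at least $4/15\ge\eta$ and has no neighbor in $B$. Hence $\mu(B)<\eta$.

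Let $X'=X\setminus B$ and $\pi=\mu(\cdot\mid X')$. If $A\subseteq X'$ is nonempty and $\pi(A)\le1/2$, then $\mu(A\cup B)\le2/3$. By maximality,
$$\mu(\partial A\cap X')+\mu(\partial B)\ge\mu(\partial(A\cup B))>(\mu(A)+\mu(B))/10.$$
So $\mu(\partial A\cap X')>\mu(A)/10$. The cited theorem gives a $\pi$-reversible chain $P$ on $X'$ with steps of length at most $\epsilon$ and gap $\lambda\gtrsim1/\log D$. Replacing $P$ by $(I+P)/2$, we may assume that $P(x,x)\ge1/2$.

Put $f_t=P^t\mathbf 1_{E\cap X'}$ and $\delta'=\pi(E)\ge\delta/2$. The distribution $\pi_T=f_T\pi/\delta'$ is within total variation distance $(1-\lambda)^T/\sqrt{\delta'}$ of $\pi$. We choose $T=O(\log D\log(1/\delta))$, independently of $E$, so that this distance is at most $0.001$. Let $M=\lceil T/\delta\rceil$.

**The adversary.** On an input outside $X'$ it gives up. Otherwise it keeps a state $(x,t)$, starting from its input with $t=T-1$. In each round it takes one of two actions, each with probability $1/2$.

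- *Descend.* Run $P$ for $t$ steps from $x$ and query the endpoint. If the endpoint is in $E$, decrease $t$ by one, or stop and output $x$ if $t=0$.
- *Move.* Draw $y\sim P(x,\cdot)$. Form estimates $\hat f_t(x)$ and $\hat f_t(y)$, each from $M$ fresh walks of length $t$. Replace $x$ by $y$ with probability $(\hat f_t(y)-\hat f_t(x))_+$.

The adversary stops only at a point of $E$. We first analyze it on an input drawn from $\pi_T$.

**The number of visits.** Let $w_t(x,y)=\mathbb E(\hat f_t(y)-\hat f_t(x))_+$. The estimates are unbiased, so
$$w_t(x,y)-w_t(y,x)=f_t(y)-f_t(x).$$
Place mass $\mathfrak m(x,t)=2\pi(x)/\delta'$ on every state and run one round. By reversibility, moves carry a net mass $\pi(x)(f_{t+1}(x)-f_t(x))/\delta'$ out of $(x,t)$. Descents carry out $\pi(x)f_t(x)/\delta'$, and if $t<T-1$ they bring in $\pi(x)f_{t+1}(x)/\delta'$.

Therefore $\mathfrak m=\mathfrak s+\mathfrak mQ$, where $Q$ is the substochastic transition matrix of the adversary and $\mathfrak s$ is $\pi_T$ placed at level $T-1$. Iterating gives $\sum_{k\ge0}\mathfrak sQ^k\le\mathfrak m$. In words, the expected number of rounds spent in $(x,t)$ is at most $\mathfrak m(x,t)$. The expected total number of rounds is thus at most $2T/\delta'$.

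**The number of moves.** Let $x\sim\pi$ and $y\sim P(x,\cdot)$. Since $\operatorname{Var}\hat f_t(x)\le f_t(x)/M$ for each $x$, the expected number of moves is at most
$$\frac1{\delta'}\sum_{t<T}\mathbb Ew_t(x,y)\le\frac1{\delta'}\sum_{t<T}\mathbb E|f_t(y)-f_t(x)|+T\sqrt{\frac2{\delta'M}}.\tag{6}$$
The last term is at most $2\sqrt T$.

Put $A_t(x)=\sum_yP(x,y)|f_t(y)-f_{t+1}(x)|$. Since $P(x,x)\ge1/2$, we have $|f_t(x)-f_{t+1}(x)|\le2A_t(x)$. So $\mathbb E|f_t(y)-f_t(x)|\le3\,\mathbb EA_t$.

Let $\mathcal H_t=\mathbb E_\pi[f_t\log f_t]$. For each $x$ with $f_{t+1}(x)>0$, apply Pinsker's inequality to the distributions $P(x,\cdot)f_t/f_{t+1}(x)$ and $P(x,\cdot)$. At the other points $A_t(x)=0$. Together with Cauchy–Schwarz, this gives
$$\mathcal H_t-\mathcal H_{t+1}\ge\mathbb E\frac{A_t^2}{2f_{t+1}}\ge\frac{(\mathbb EA_t)^2}{2\delta'}.$$
We have $\mathcal H_0=0$ and $\mathcal H_T\ge\delta'\log\delta'$. Hence $\sum_{t<T}\mathbb EA_t\le\delta'\sqrt{2T\log(1/\delta')}$. So (6) is at most
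$$3\sqrt{2T\log(2/\delta)}+2\sqrt T=O\big(\sqrt{\log D}\,\log(1/\delta)\big).\tag{7}$$

**Truncation.** Abort if the number of rounds exceeds $4000T/\delta$, or if the number of moves exceeds $1000$ times the left side of (7). By Markov's inequality this costs probability at most $0.002$. Drawing the input from $\mu$ instead of $\pi_T$ costs at most $\eta+0.001$. Each round uses at most $2M$ queries, and each move has length at most $\epsilon$. This gives the stated bounds. ∎

*Proof of Corollary 2.* The upper bound is Theorem 2. For the lower bound, apply Theorem 1 with $a=6$ and $R=\lfloor c\sqrt{\log D/\log q}\rfloor$, where $c$ is small enough that balls of radius $1$ have at most $D$ points. The assumed range of $q$ ensures that $R\ge2$ and $q\ge6R$. By part 3, $F\ge R$. ∎
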